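# Overfitting of Bidirectional Models and Erasure Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sequential model described with $C$ bits can undercut the ideal code length of the data by about $C$ bits at most. We ask what replaces this rule for bidirectional models, which predict each of $n$ symbols from its past and from the next $D$ symbols. Let $D\to\infty$ with $D=o(n/\log n)$. For every binary stationary ergodic source with erasure entropy rate $H^-$, the smallest asymptotic log loss per symbol attainable with $\rho n/D$ bits of model description is $H^-\max\{1-\rho,0\}$, almost surely. One source-independent class of shift-invariant context models attains this limit when the past context is much longer than $D+\log n$. On any finite alphabet, a description bit lowers the total loss asymptotically by at most $\kappa D$, where $\kappa\le1$ is an explicit functional of the source. This constant is sharp for binary and for memoryless sources, and is within a factor of two for all stationary ergodic sources. Bayesian weighting over the extremal class estimates the erasure entropy of every such source as zero. For a binary or memoryless source, weighting over that class at temperature $\lambda D$ is strongly consistent if and only if $\lambda\ge\kappa$.

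**Index Terms**—Bidirectional modeling, erasure entropy, minimum description length, overfitting, pseudo-likelihood, universal estimation.

## I. INTRODUCTION

Let $\mathbf X=(X_t)_{t\in\mathbb Z}$ be a stationary ergodic process on a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$, and write $X_{\setminus i}$ for all its symbols other than $X_i$. Its erasure entropy rate [1] is

$$H^-\triangleq H(X_0|X_{\setminus0}).\tag{1}$$

Yu and Verdú [2] estimate $H^-$ by treating

$$L_n(q)\triangleq\sum_{i=1}^n\log\frac1{q_i(X_i)}\tag{2}$$

as a code length, where $q_i$ is a prediction of $X_i$ from both sides. They weight over bidirectional context trees in the manner of context-tree weighting (CTW) [3]. The same loss is Besag's pseudo-likelihood criterion [4]. It has been read as a conditional description length [5], and it is used to score masked language models [6].

In sequential modeling, the code length interpretation comes with a guarantee. By Kraft's inequality and Barron's lemma [7], no weighting of sequential models has an asymptotic code length below the entropy rate, however rich the class. Bidirectional models have no such guarantee. Cut a binary string into blocks of $D+1$ symbols and store the parity of each block. These $n/(D+1)$ bits describe a predictor that looks $D$ symbols ahead and has zero loss.

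In this paper we ask for the exact rate of exchange: *how much bidirectional log loss can one bit of model description remove?* It is not evident that parity is the best use of a bit when the source is biased or has memory. Nor is it evident that a context model, which does not know its position in the data, can use block parities at all.

The answer involves the following quantity. Logarithms are binary and $h$ is the binary entropy function. For a distribution $p$ on $\mathcal A$, let

$$\kappa(p)\triangleq h\Big(\max\Big\{\tfrac12,\ \max_a p(a)\Big\}\Big),\qquad \kappa\triangleq\mathbb E\,\kappa(g_0),\tag{3}$$

where $g_i$ is the conditional distribution of $X_i$ given $X_{\setminus i}$. Then $\kappa\le\min\{1,H^-\}$, and $\kappa=H^-$ for binary sources. For $D\to\infty$ and $D=o(n/\log n)$, we show that $\rho n/D$ description bits cannot bring the asymptotic loss per symbol below $H^--\kappa\rho$. For binary sources and $\rho\le1$, context models with a past much longer than $D+\log n$ attain this bound. Thus erasing the whole loss takes one bit per $D$ symbols for every binary source with $H^->0$, however small its entropy.

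That parity constraints can make every symbol recoverable at little cost in entropy is known from bilaterally deterministic processes [8], locally recoverable codes [9], and recoverable systems [10]. The matching rate bound for recoverable systems [10, Lemma II.5] erases one residue class of positions at a time, as does Besag's coding method [4]. Applied to our problem, that argument gives $H^--\rho$. This is tight for a fair coin, but it has the wrong slope whenever $\kappa<1$. We obtain the slope $\kappa$ from an entropy inequality for averages of identically distributed random variables, which rests on Mrs. Gerber's lemma [11]. Among other related work, Csiszár and Talata [12] prove consistency of penalized pseudo-likelihood for Markov neighborhoods of slowly growing radius. Zhang *et al.* [13] study the conversion of masked predictions into a lossless code. Neither concerns the tradeoff between loss and description length considered here.

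Section II defines the model classes and estimators, and Section III describes the extremal models. The results are stated in Section IV and proved in Sections V and VI. Section VII evaluates them for some sources.

## II. WEIGHTING OF BIDIRECTIONAL MODELS

A *predictor with lookahead $D$* is a sequence $q=(q_1,\dots,q_n)$ in which $q_i$ is a distribution on $\mathcal A$ that depends measurably on $(X_{-\infty}^{i-1},X_{i+1}^{i+D})$. It is a *$(K,D)$ context model* if

$$q_i=Q(\cdot\,|X_{i-K}^{i-1},X_{i+1}^{i+D})$$

for a single table $Q$. For context models the observed data are $X_{1-K}^{n+D}$.

A *model class* is a countable set $\mathcal Q_n$ of predictors with lookahead $D_n$, together with positive weights $\pi_n(q)$ of total mass at most one. The description length of $q$ is $\log 1/\pi_n(q)$. The class is fixed before the data are seen. Throughout the paper,

$$D_n\to\infty,\qquad \frac{D_n\log n}{n}\to0.\tag{4}$$

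For $\rho>0$, the *best fit with budget $\rho$* is

$$\hat H_n^{\rm fit}(\rho)\triangleq\frac1n\inf\Big\{L_n(q):\ q\in\mathcal Q_n,\ \log\frac1{\pi_n(q)}\le\frac{\rho n}{D_n}\Big\},\tag{5}$$

with $\inf\emptyset=\infty$. For $T>0$, the *weighting estimator at temperature $T$* is

$$\hat H_n^{\rm w}(T)\triangleq-\frac Tn\log\sum_{q\in\mathcal Q_n}\pi_n(q)\,2^{-L_n(q)/T}.\tag{6}$$

Both quantities are nonnegative. Keeping one term in (6), and using $L_n\ge0$, gives respectively

$$\hat H_n^{\rm w}(T)\le\hat H_n^{\rm fit}(\rho)+\frac{\rho T}{D_n},\tag{7}$$

$$\hat H_n^{\rm w}(T')\ge\frac{T'}{T}\,\hat H_n^{\rm w}(T),\qquad T'\le T.\tag{8}$$

*Remark 1:* The case $T=1$ is Bayesian weighting. The one-pass estimators of [2] have this form, with an integral over trees and leaf parameters in place of the sum. Charging more than the description length of a model is a familiar device in sequential modeling [14], where constant multipliers are used.

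## III. CHECKSUM MODELS

### A. Noisy Checksums

A *check* is a triple $(k,c,f)$, where $k\ge2$, $c:\mathcal A\to\mathbb Z_k$, and $f$ is a nonuniform distribution on $\mathbb Z_k$. It is meant to give a block $\mathcal B$ the label $Z+\sum_{l\in\mathcal B}c(x_l)$, where $Z\sim f$ is independent of the source. Its *cost* and *gain* are

$$R\triangleq\log k-H(Z),\qquad\Gamma\triangleq I(X_0;c(X_0)+Z\,|\,X_{\setminus0}).\tag{9}$$

The cost is paid once per block, whereas every symbol of the block receives the gain. If $c$ is a bijection and $Z=0$, then $R=\log|\mathcal A|$ and $\Gamma=H^-$.

### B. Prediction Algorithm

A context model must locate the blocks and their labels from the data alone. Fix a check with $f>0$, a block length $b$, a key length $v$, and an integer $J\ge1$. Fix also a positive reference table $r(a|s)$ of some order $\ell$, and write $s_i=(x_{i-\ell}^{i-1},x_{i+1}^{i+\ell})$.

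The *key* at time $t$ is $y_t=x_{t-v}^{t-1}$. A *checksum model* is specified by a marking table $\tau:\mathcal A^v\to\{0,1\}$ and a label table $\sigma:\mathcal A^v\times\{0,\dots,J-1\}\to\mathbb Z_k$. It predicts $x_i$ as follows.

1) *Step 1:* Find the largest $t$ with $i-Jb<t\le i$ and $\tau(y_t)=1$. If there is none, output $r(\cdot|s_i)$ and stop.

2) *Step 2:* Set $j=\lfloor(i-t)/b\rfloor$. Then $i$ belongs to the block $\mathcal B_{t,j}=\{t+jb,\dots,t+(j+1)b-1\}$.

3) *Step 3:* Output the distribution

$$q_i(a)\ \propto\ r(a|s_i)\,f\Big(\sigma(y_t,j)-c(a)-\sum_{l\in\mathcal B_{t,j}\setminus\{i\}}c(x_l)\Big).\tag{10}$$

Every key consulted lies strictly before $i$. Hence this is a $(K,D)$ context model whenever $K\ge\max\{v+Jb,\ell\}$ and $D\ge\max\{b,\ell\}$.

*Remark 2:* The tables are large, but only their index in a fixed list will be described. Storing values without storing their keys is the principle of Bloomier filters [15]. Choosing block boundaries by hashing the content is also a known technique [16].

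## IV. CONVERGENCE RESULTS

### A. Converse for Arbitrary Model Classes

*Theorem 1:* Let $\mathbf X$ be stationary ergodic and assume (4). For every sequence of model classes and every $\rho>0$,

$$\liminf_{n\to\infty}\hat H_n^{\rm fit}(\rho)\ge H^--\kappa\rho\quad\text{a.s.}\tag{11}$$

Moreover, for every $\lambda>0$, almost surely,

$$\liminf_{n\to\infty}\hat H_n^{\rm w}(\lambda D_n)\ge\begin{cases}H^-,&\lambda\ge\kappa\\ \lambda H^-/\kappa,&\lambda<\kappa.\end{cases}\tag{12}$$

The predictors in Theorem 1 may depend on the position $i$, on the entire past, and on the law of the source.

### B. Achievability by Context Models

In addition to (4), we consider two regimes for the length $K_n$ of the past context:

- *Long past:* $K_n\le n$ and $K_n/(D_n+\log n)\to\infty$.
- *Symmetric:* $K_n=D_n$ and $D_n/\log n\to\infty$.

*Theorem 2:* In either regime there are classes $\mathcal Q_n^\star$ of $(K_n,D_n)$ context models, not depending on the source, with the following property. For every stationary ergodic $\mathbf X$ on $\mathcal A$, every check, and every $\rho>0$, almost surely,

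$$\limsup_{n\to\infty}\hat H_n^{\rm fit}(\rho)\le\begin{cases}H^--\Gamma\min\{1,\rho/R\}&\text{(long past)}\\ H^--\Gamma\,(1-e^{-\rho/R})&\text{(symmetric).}\end{cases}\tag{13}$$

In the corollaries below, $\mathbf X$ is stationary ergodic, the class is $\mathcal Q_n^\star$, and all limits hold almost surely. By Theorem 1, no class has a smaller limit in (14) or (16).

*Corollary 1:* If $\mathbf X$ is binary, then in the long-past regime, for every $\rho>0$,

$$\lim_{n\to\infty}\hat H_n^{\rm fit}(\rho)=H^-\max\{1-\rho,0\}.\tag{14}$$

*Corollary 2:* On any finite alphabet, in the long-past regime, $\hat H_n^{\rm fit}(\rho)\to0$ for $\rho\ge\log|\mathcal A|$. For $0<\rho\le1$,

$$H^--\kappa\rho\le\liminf_{n\to\infty}\hat H_n^{\rm fit}(\rho)\le\limsup_{n\to\infty}\hat H_n^{\rm fit}(\rho)\le H^--\frac{\kappa\rho}2.\tag{15}$$

*Corollary 3:* Let $\mathbf X$ be memoryless with marginal $p$. Put $\rho_0=1$ if $\max_ap(a)\ge\frac12$, and $\rho_0=\log(e/2)$ otherwise. In the long-past regime,

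$$\lim_{n\to\infty}\hat H_n^{\rm fit}(\rho)=H(p)-\kappa(p)\rho,\qquad0<\rho\le\rho_0.\tag{16}$$

### C. Consistency of Weighting

*Corollary 4:* In either regime the following hold.

(a) If $T_n=o(D_n)$, and in particular if $T_n=1$, then $\hat H_n^{\rm w}(T_n)\to0$ for every source.

(b) If $\lambda>0$ and $\lambda\ge\kappa$, then $\hat H_n^{\rm w}(\lambda D_n)\to H^-$. In particular, $\lambda=1$ is consistent for every source.

(c) If $\mathbf X$ is binary or memoryless and $0<\lambda<\kappa$, then $\limsup_n\hat H_n^{\rm w}(\lambda D_n)<H^-$.

In the long-past regime, every binary source satisfies $\hat H_n^{\rm w}(\lambda D_n)\to\min\{\lambda,H^-\}$ for each $\lambda>0$.

### D. Discussion

Corollary 4(a) does not say that the estimators of [2] are inconsistent. Their weights are placed on context trees, and a tree needs exponentially many leaves to compute a long parity. The corollary shows that a lower bound for such estimators must use the structure of the class, since the code length interpretation alone does not supply one.

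Two cases are not determined exactly. For binary sources in the symmetric regime, our bounds $H^-(1-\rho)$ and $H^-e^{-\rho}$ agree only to first order at $\rho=0$. For nonbinary sources with memory, (15) leaves a factor of two in general. Also, $\mathcal Q_n^\star$ is obtained by random selection, and we claim no efficient algorithm for it.

## V. PROOF OF THE CONVERSE

Let $\Phi(u)=u\log u$, with $\Phi(0)=0$. For a bounded random variable $U\ge0$, let

$$\operatorname{Ent}(U)=\mathbb E\Phi(U)-\Phi(\mathbb EU)\ge0.$$

We write $\|\cdot\|$ for the $\ell_1$ norm.

### A. An Entropy Inequality for Averages

We use two classical facts.

- Mrs. Gerber's lemma [11] states that $y\mapsto h(\theta*h^{-1}(y))$ is convex on $[0,1]$, where $\theta*x=\theta(1-x)+(1-\theta)x$. Comparison with the chord gives
$$1-h(\theta*x)\ge(1-h(\theta))(1-h(x)).\tag{17}$$
- The Hardy–Littlewood–Pólya inequality [17] applies to bounded nonincreasing $u,\tilde u\ge0$ on $(0,1)$. If $\int_0^su\ge\int_0^s\tilde u$ for all $s$, with equality at $s=1$, then $\int_0^1\Phi(u)\ge\int_0^1\Phi(\tilde u)$.

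*Lemma 1:* Let $U_a$, $a\in\mathcal A$, be arbitrarily dependent random variables, each with the law of a bounded $U\ge0$. For any distribution $p$, the average $W=\sum_ap(a)U_a$ satisfies

$$\operatorname{Ent}(W)\ge(1-\kappa(p))\operatorname{Ent}(U).\tag{18}$$

*Proof:* Let $\theta=\max_ap(a)$ and $\bar\theta=1-\theta$. The cases $\theta\le\frac12$, $\theta=1$, and $\mathbb EU=0$ are trivial. By homogeneity, assume $\mathbb EU=1$. Put $\chi=\kappa(p)=h(\theta)$, and note that $\chi\ge2\bar\theta$.

*Rearrangement.* For a random variable $V$, let $V^*$ be its nonincreasing rearrangement on $(0,1)$, and let $M_V(s)=\int_0^sV^*$. We may take the probability space to be atomless. Then $M_V(s)$ is the maximum of $\mathbb E[V1_E]$ over events $E$ of probability $s$. Choose $E$ optimally for the variable with coefficient $\theta$. Each of the other variables has $\mathbb E[U_a1_E]\ge1-M_U(1-s)$, so

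$$M_W(s)\ge\theta M_U(s)+\bar\theta\,(1-M_U(1-s)).\tag{19}$$

Consider the continuous concave functions $M:[0,1]\to[0,1]$ with $M(0)=0$ and $M(1)=1$. The map

$$(\mathsf TM)(s)=\min\Big\{1,\ \frac{M_W(s)-\bar\theta+\bar\theta M(1-s)}{\theta}\Big\}$$

preserves this set and preserves pointwise order. It contracts the supremum distance by the factor $\bar\theta/\theta<1$. By (19), $\mathsf TM_U\ge M_U$, so the iterates of $M_U$ increase to a fixed point $M\ge M_U$.

Since $M\le M_W/\theta$, we have $M(s)=\int_0^su$ for a bounded nonincreasing $u\ge0$. Moreover, $\int_0^1\Phi(u)\ge\mathbb E\Phi(U)$. It therefore suffices to prove

$$\int_0^1\big[\Phi(W^*)-(1-\chi)\Phi(u)\big]\ge0.\tag{20}$$

Define

$$s_1=\min\{s:M(s)=1\},\quad s_0=\min\{s_1,1-s_1\},\quad\alpha=M(s_0),\quad\omega=s_0+1-s_1.$$

The function $u$ vanishes on $(s_1,1)$. On $[0,s_1]$, the fixed-point equation gives $M_W(s)=\theta M(s)+\bar\theta(1-M(1-s))$. Consequently,

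$$W^*(s)=\theta u(s)+\bar\theta u(1-s)\ \text{ a.e. on }(0,s_1),\qquad\int_{s_1}^1W^*=\bar\theta\alpha.\tag{21}$$

*The middle interval.* The possibly empty interval $\mathcal I=(s_0,s_1)$ is invariant under $s\mapsto1-s$. It has length $1-\omega$, and $\int_{\mathcal I}u=1-\alpha$. On $\mathcal I$, put $\bar u=(u(s)+u(1-s))/2$ and $x=u(s)/(2\bar u)$. Then

$$\tfrac12[\Phi(u(s))+\Phi(u(1-s))]=\Phi(\bar u)+\bar u\,(1-h(x)),$$

$$\tfrac12[\Phi(W^*(s))+\Phi(W^*(1-s))]=\Phi(\bar u)+\bar u\,(1-h(\theta*x)).$$

By (17) and $\Phi(z)\ge(z-1)\log e$, the contribution of $\mathcal I$ to (20) is at least

$$\chi\int_{\mathcal I}\Phi(\bar u)\ge\chi(\omega-\alpha)\log e.\tag{22}$$

If $s_1=1$, then $\omega=\alpha=0$ and the proof is complete.

*The outer intervals.* Suppose $s_1<1$. By (21), $W^*=\theta u$ on $(0,s_0)$. Applying Jensen's inequality on $(s_1,1)$, the contribution of $(0,s_0)\cup(s_1,1)$ to (20) is at least

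$$(\chi-\bar\theta)\int_0^{s_0}\Phi(u)+\bar\theta\alpha\log\frac{\alpha}{1-s_1}-\chi\alpha.$$

Jensen's inequality also gives $\int_0^{s_0}\Phi(u)\ge\alpha\log(\alpha/s_0)$. Since $s_0\le1-s_1$ and $\chi-\bar\theta\ge\chi/2$, the contribution is at least

$$\chi\alpha\log\frac{\alpha}{2\sqrt{s_0(1-s_1)}}\ge\chi\alpha\log\frac\alpha\omega\ge\chi(\alpha-\omega)\log e.$$

Adding (22) proves (20). ∎

### B. A Kraft Inequality for One Window

The next lemma applies Lemma 1 to a function of a window of data. In a long typical window, overwriting a randomly chosen symbol hardly changes the distribution of such a function. This supplies the equal marginals that Lemma 1 requires.

Let $Y$ be a random vector in $\mathcal A^m$, and let $1\le b\le m$. For $i\le b$, let $\tilde g_i$ be the conditional distribution of $Y_i$ given $Y_{\setminus i}$. Let the distribution $q_i$ and the context $S_i$ be functions of $Y_{\setminus i}$, with $S_i$ taking values in a finite set $\mathcal S$. Let $N(s,a)$ be the fraction of indices $i\le b$ with $(S_i,Y_i)=(s,a)$. Given a distribution $w(s)r(a|s)$ on $\mathcal S\times\mathcal A$ and a constant $B>0$, define

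$$G=\min\Big\{B,\ \frac1b\sum_{i=1}^b\log\frac{q_i(Y_i)}{\tilde g_i(Y_i)}\Big\},\tag{23}$$

$$\Lambda=\mathbb E\Big[\frac1b\sum_{i=1}^b\|\tilde g_i-r(\cdot|S_i)\|+\|N-wr\|\Big].\tag{24}$$

*Lemma 2:* For all $\eta,B,\delta>0$ there is a constant $C>0$, depending only on these three numbers, such that whenever $\sum_sw(s)\kappa(r(\cdot|s))\le\eta$,

$$\eta\log\mathbb E\,2^{G/\eta}\le\delta+C\Lambda.\tag{25}$$

*Proof:* Regard $F=2^{G/\eta}$ as a function of $Y$, and set it to zero on strings of probability zero. It takes values in $[0,2^{B/\eta}]$.

Let $I$ be uniform on $\{1,\dots,b\}$ and independent of $Y$, and put $S=S_I$. Let $U_a$ be the value of $F$ after $Y_I$ is replaced by $a$. The vector $\mathbf U=(U_a)$ is a function of $(I,Y_{\setminus I})$, and $F=U_{Y_I}$. Define

$$\Delta(p,\mathbf u)=\sum_ap(a)\Phi(u_a)-\Phi\Big(\sum_ap(a)u_a\Big).$$

Nonnegativity of relative entropy gives $\sum_ap(a)u_a\log\frac{q(a)}{p(a)}\le\Delta(p,\mathbf u)$ for every distribution $q$. With the convention $0\cdot(-\infty)=0$, it follows that

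$$\eta\,\mathbb E\Phi(F)=\mathbb E[FG]\le\mathbb E\Big[F\log\frac{q_I(Y_I)}{\tilde g_I(Y_I)}\Big]\le\mathbb E\,\Delta(\tilde g_I,\mathbf U).\tag{26}$$

Let $w'$ be the law of $S$, let $\mu$ be the law of $F$, and let $\mu_{s,a}$ be the law of $U_a$ given $S=s$. Denote by $e_1$ and $e_2$ the expectations of the two terms in (24). Then $\|w'-w\|\le e_2$. For any functions $\psi_{s,a}$ with $|\psi_{s,a}|\le1$,

$$\mathbb E\sum_a\tilde g_I(a)\psi_{S,a}(U_a)=\mathbb E\,\psi_{S,Y_I}(F)=\mathbb E\sum_{s,a}N(s,a)\psi_{s,a}(F).$$

Replacing $\tilde g_I$ by $r(\cdot|S)$ on the left changes the value by at most $e_1$. Replacing $N$ by $w'r$ on the right changes it by at most $2e_2$. Taking the supremum over the functions $\psi_{s,a}$ yields

$$\sum_{s,a}w'(s)r(a|s)\,\|\mu_{s,a}-\mu\|\le2\Lambda.\tag{27}$$

Given $S$, apply a maximal coupling separately to each $U_a$. This produces $\mathbf U'=(U'_a)$ in which every $U'_a$ has conditional law $\mu$, and

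$$\mathbb P(U'_a\ne U_a|S=s)=\tfrac12\|\mu_{s,a}-\mu\|.$$

By (27), the quantity

$$d=\|\tilde g_I-r(\cdot|S)\|+\sum_ar(a|S)1\{U_a\ne U'_a\}$$

has mean at most $2\Lambda$. Since $\Phi$ is bounded and uniformly continuous on $[0,2^{B/\eta}]$, there is $C_1=C_1(\eta,B,\delta)$ such that

$$\Delta(\tilde g_I,\mathbf U)\le\Delta(r(\cdot|S),\mathbf U')+\delta+C_1d.$$

Lemma 1, applied conditionally on $S$, gives

$$\mathbb E\,\Delta(r(\cdot|S),\mathbf U')\le\sum_sw'(s)\kappa(r(\cdot|s))\operatorname{Ent}(F)\le(\eta+\Lambda)\operatorname{Ent}(F).$$

Now $\operatorname{Ent}(F)$ is bounded in terms of $B/\eta$. Substitution in (26) thus gives

$$\eta\,\mathbb E\Phi(F)\le\eta\operatorname{Ent}(F)+\delta+C\Lambda,$$

that is, $\eta\,\Phi(\mathbb EF)\le\delta+C\Lambda$. Since $\log z\le\Phi(z)$ for all $z\ge0$, (25) follows. ∎

### C. Proof of Theorem 1

It suffices to prove (12) for $\lambda>\kappa$. The remaining claims then follow from (7) and (8) on letting $\lambda\downarrow\kappa$.

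Fix $\eta\in(\kappa,\lambda)$ and $\delta>0$. Put $B=\log|\mathcal A|$, and let $C$ be as in Lemma 2. Let $S_i=(X_{i-\ell}^{i-1},X_{i+1}^{i+\ell})$, and let $w(s)r(a|s)$ be the law of $(S_0,X_0)$. By martingale convergence, we can fix $\ell$ so that

$$\mathbb E\,\kappa(r(\cdot|S_0))\le\eta,\qquad\mathbb E\|g_0-r(\cdot|S_0)\|<\frac\delta{2C}.$$

Let $N_t$ be the empirical distribution of $(S_i,X_i)$ over $t\le i<t+b$. Since $H^-\le B$, the ergodic theorem allows us to fix $b$ so that

$$\mathbb E\|N_0-wr\|<\frac\delta{2C},\qquad\mathbb E\min\Big\{B,\ \frac1b\sum_{i=0}^{b-1}\log\frac1{g_i(X_i)}\Big\}>H^--\delta.$$

Let $g_i^{(d)}$ be the conditional distribution of $X_i$ given $(X_{-\infty}^{i-1},X_{i+1}^{i+d})$. It converges almost surely to $g_i$ as $d\to\infty$. Define the stationary sequences

$$\Lambda_t=\mathbb E\Big[\frac1b\sum_{i=t}^{t+b-1}\sup_{d\ge d_0}\|g_i^{(d)}-r(\cdot|S_i)\|+\|N_t-wr\|\ \Big|\ X_{-\infty}^{t-1}\Big],$$

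$$V_t=\min\Big\{B,\ \frac1b\sum_{i=t}^{t+b-1}\inf_{d\ge d_0}\log\frac1{g_i^{(d)}(X_i)}\Big\}.$$

By bounded convergence, we can fix $d_0$ so that $C\,\mathbb E\Lambda_0<\delta$ and $\mathbb EV_0>H^--\delta$. None of these choices depends on $n$.

Put $m=b+D_n$ and $T=\lambda D_n$. For large $n$ we have $D_n\ge\max\{\ell,d_0\}$ and $T\ge\eta m$. Fix $q\in\mathcal Q_n$ and $1\le t\le n-b+1$. Apply Lemma 2 to $Y=X_t^{t+m-1}$, conditionally on $X_{-\infty}^{t-1}$.

For $t\le i<t+b$, both $q_i$ and $S_i$ are determined by this past and the symbols of the window other than $X_i$. The relevant conditional distribution of $X_i$ is $g_i^{(t+m-1-i)}$, and $t+m-1-i\ge D_n\ge d_0$. Let $G_t(q)$ be the variable (23) for this window, and set

$$\xi_t(q)=G_t(q)-\delta-C\Lambda_t.$$

Lemma 2 gives $\mathbb E[2^{\xi_t(q)/\eta}|X_{-\infty}^{t-1}]\le1$.

The variable $\xi_t(q)$ depends only on $X_{-\infty}^{t+m-1}$. Hence the product of $2^{\xi_t(q)/\eta}$ over any one residue class of $t$ modulo $m$ has mean at most one. The geometric mean of these $m$ products is at most their arithmetic mean. Since $T\ge\eta m$, Jensen's inequality then gives

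$$\mathbb E\,2^{\sum_t\xi_t(q)/T}\le1.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $n$,

$$\sum_q\pi_n(q)\,2^{\sum_t\xi_t(q)/T}\le n^2.\tag{28}$$

Finally,

$$\frac1b\sum_{i=t}^{t+b-1}\log\frac1{q_i(X_i)}\ge V_t-G_t(q).$$

If $G_t(q)<B$, this follows from (23) and the definition of $V_t$. Otherwise the right side is nonpositive. Summing over $t$ gives

$$L_n(q)\ge\sum_t(V_t-\delta-C\Lambda_t)-\sum_t\xi_t(q).$$

Together with (28), this implies

$$\hat H_n^{\rm w}(T)\ge\frac1n\sum_{t=1}^{n-b+1}(V_t-\delta-C\Lambda_t)-\frac{2T\log n}n.$$

By (4) and the ergodic theorem, the right side has an almost sure limit exceeding $H^--3\delta$. Let $\delta\downarrow0$. ∎

## VI. PROOFS FOR CHECKSUM MODELS

### A. A Short List of Models

Set $v=\lceil\sqrt{K_n\log n}\,\rceil$. In the long-past regime, take $b=D_n$ and any fixed $J$. In the symmetric regime, take $b=D_n-v$ and $J=1$. In both cases $v/\log n\to\infty$ and $b/D_n\to1$. For large $n$, the models of Section III-B are $(K_n,D_n)$ context models.

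Fix a check with $f>0$, a positive table $r$, and numbers $\beta,\epsilon>0$. Define

$$\gamma=1-e^{-\beta J},\qquad\rho^*=\frac{R\gamma\beta}{1-e^{-\beta}},\tag{29}$$

$$\phi_0(s,a)=\log\frac1{r(a|s)},\qquad\phi_1(s,a)=\sum_zf(z)\log\frac{\sum_{a'}r(a'|s)f(z+c(a)-c(a'))}{r(a|s)f(z)}.$$

Let $\mathcal T=\{2-Jb,\dots,n\}$. For a given data string, call $t\in\mathcal T$ *repeated* if $y_t=y_{t'}$ for some other $t'\in\mathcal T$.

*Lemma 3:* There is $\delta>0$ such that, for all large $n$, some list of at most $2^{(\rho^*+2\epsilon)n/b}$ checksum models has the following property. For each string $x_{1-K_n}^{n+D_n}$ with at most $\delta n$ repeated indices, some model on the list satisfies

$$L_n(q)\le\sum_{i=1}^n\big[(1-\gamma)\phi_0(s_i,x_i)+\gamma\phi_1(s_i,x_i)\big]+2\epsilon n.\tag{30}$$

*Proof:* Under a law $\mathsf P$, draw all table entries independently. Each $\tau(y)$ is Bernoulli with mean $\beta/b$, and each $\sigma(y,j)$ is uniform. Fix a string as in the statement. All estimates below are uniform in this string.

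Define *ideal marks* $\tau_t$, $t\in\mathcal T$, by setting $\tau_t=\tau(y_t)$ when $t$ is not repeated, and using a fresh Bernoulli$(\beta/b)$ variable otherwise. The ideal marks are independent. For $0\le j<J$, call $(t,j)$ *active* if $t+jb\le n$, $\tau_t=1$, and there is no ideal mark in $(t,t+jb]$. The expected number of active pairs is at most

$$|\mathcal T|\,\frac\beta b\sum_{j=0}^{J-1}\Big(1-\frac\beta b\Big)^{jb}=(1+o(1))\,\frac nb\,\frac{\gamma\beta}{1-e^{-\beta}}.$$

The number of active pairs with first coordinate $t$ is at most $J\tau_t$, and these counts are independent at distance $Jb$ or more. Their sum therefore has variance $O(n/b)$.

We now change the measure. Let $Z_{t,j}$ be independent with law $f$, and independent of the marks. Under $\tilde{\mathsf P}$, keep the law of the marks. For each active pair with $t$ not repeated, set

$$\sigma(y_t,j)=Z_{t,j}+\sum_{l\in\mathcal B_{t,j}}c(x_l).\tag{31}$$

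These pairs address distinct entries. All other labels remain independent and uniform.

On the space of marks and labels, $\log(d\tilde{\mathsf P}/d\mathsf P)$ is the sum of $\log(kf(Z_{t,j}))$ over the pairs in (31). Given the marks, these terms are independent and bounded, with mean $R$. By Chebyshev's inequality, with $\tilde{\mathsf P}$-probability tending to one,

$$\log\frac{d\tilde{\mathsf P}}{d\mathsf P}\le(\rho^*+\epsilon)\frac nb.\tag{32}$$

Define the *ideal loss* at $i$ by running the algorithm with the ideal marks, using the right side of (31) as the label of every pair. Since $r$ and $f$ are positive, both the ideal and the actual loss at $i$ lie in a fixed interval $[0,C_2]$. The ideal loss has mean

$$(1-\gamma_n)\phi_0(s_i,x_i)+\gamma_n\phi_1(s_i,x_i),\qquad\gamma_n=1-(1-\beta/b)^{Jb}\to\gamma.$$

Ideal losses at distance $Jb$ or more are independent, so their sum has variance $O(nb)=o(n^2)$. With probability tending to one, this sum exceeds the sum in (30) by at most $\epsilon n$.

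The actual and ideal losses at $i$ agree unless some repeated $t\in(i-Jb,i]$ has $\tau_t=1$ or $\tau(y_t)=1$. The expected number of such $i$ is at most $2\beta J\delta n$. With probability at least $3/4$, there are at most $8\beta J\delta n$ of them. Choose $\delta$ so that $8\beta J\delta C_2\le\epsilon$.

For large $n$, (30) and (32) then hold together with $\tilde{\mathsf P}$-probability at least $1/2$. Hence (30) has $\mathsf P$-probability at least $\frac12\,2^{-(\rho^*+\epsilon)n/b}$.

Draw $\lfloor2^{(\rho^*+2\epsilon)n/b}\rfloor$ models independently from $\mathsf P$. The probability that all of them fail for the fixed string is at most $\exp(-2^{\epsilon n/b}/4)$. There are at most $|\mathcal A|^{3n}$ strings, and $n/(b\log n)\to\infty$. A union bound completes the proof. ∎

### B. Proof of Theorem 2

Enumerate the admissible tuples $(k,c,f,\ell,r,J,\beta,\epsilon)$ with rational entries. For the $j$th tuple, spread weight $1/(2j(j+1))$ uniformly over the list of Lemma 3, whenever that list exists at length $n$. Enumerate also the positive rational tables $r$ of finite order. Give the $j$th of them weight $1/(2j(j+1))$, whenever its order is at most $\min\{K_n,D_n\}$. Weights are added if a model occurs more than once. This defines $\mathcal Q_n^\star$.

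If $H^-=0$, then $\Gamma=0$, and the tables $r$ alone give (13) by the ergodic theorem. Suppose $H^->0$, so that the entropy rate $H\ge H^-$ is positive.

We first show that there are few repeated indices. Let $\mathsf R_v(t)$ be the least $d\ge1$ with $X_{t-v-d}^{t-1-d}=X_{t-v}^{t-1}$. The recurrence theorem of Ornstein and Weiss [18], [19, Sec. II.5], applied to the reversed process, states that $v^{-1}\log\mathsf R_v(0)\to H$ almost surely. Thus the stationary event

$$\{\mathsf R_v(t)\le2^{vH/2}\text{ for some }v\ge v_0\}$$

has probability tending to zero as $v_0\to\infty$.

Our key length satisfies $2^{vH/2}>|\mathcal T|$ for large $n$. By the ergodic theorem, almost surely only $o(n)$ indices of $\mathcal T$ have a key that occurs at an earlier index of $\mathcal T$. The number of repeated indices is at most twice as large, so it is also $o(n)$.

Lemma 3 therefore applies eventually almost surely. If $\rho^*+2\epsilon<\rho$, its models eventually meet the budget in (5). The ergodic theorem gives

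$$\limsup_{n\to\infty}\hat H_n^{\rm fit}(\rho)\le(1-\gamma)\,\mathbb E\phi_0(S_0,X_0)+\gamma\,\mathbb E\phi_1(S_0,X_0)+2\epsilon.$$

Let $r$ approach the true conditional distribution of order $\ell$. The two expectations converge to $H(X_0|S_0)$ and $H(X_0|S_0,c(X_0)+Z)$. As $\ell\to\infty$, these converge to $H^-$ and $H^--\Gamma$. Letting $\epsilon\downarrow0$, we obtain

$$\limsup_{n\to\infty}\hat H_n^{\rm fit}(\rho)\le H^--\gamma\Gamma\qquad\text{whenever }\rho^*<\rho.\tag{33}$$

Both $R$ and $\Gamma=H(c(X_0)+Z|X_{\setminus0})-H(Z)$ are continuous in $f$. Hence (33) extends to all checks and all real $\beta>0$.

In the symmetric regime, $J=1$ and $\rho^*=R\beta$, so we let $\beta\uparrow\rho/R$. In the long-past regime, fix $0<\gamma<\min\{1,\rho/R\}$ and let $J\to\infty$ with $\beta J=-\ln(1-\gamma)$. Then $\rho^*\to R\gamma<\rho$. This proves both cases of (13). ∎

### C. Proofs of the Corollaries

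All lower bounds follow from Theorem 1 and nonnegativity. The check with $c$ bijective and $Z=0$ gives Corollary 1 and the first claim of Corollary 2.

*Corollary 2:* Take $k=2$ and $Z=0$, so that $R=1$ and $\Gamma=\mathbb E\,h(g_0(c^{-1}(1)))$. Choose the values of $c$ as independent fair bits, and fix a distribution $p$ with largest mass $\theta$.

If $\theta\ge\frac12$, the class not containing the most likely letter has mass $\zeta(1-\theta)$, where $\zeta\in[0,1]$ has mean $\frac12$. By concavity, the mean entropy of the partition is at least $h(\theta)/2$.

If $\theta<\frac12$, the bound $h(x)\ge4x(1-x)$ shows that the mean entropy is at least $1-\sum_ap(a)^2>\frac12$.

In both cases it is at least $\kappa(p)/2$. Averaging over $g_0$, some $c$ has $\Gamma\ge\kappa/2$. This proves (15).

*Corollary 3:* If $\max_ap(a)\ge\frac12$, take $k=2$ and $Z=0$, and let $c$ indicate a most likely letter. Then $R=1$ and $\Gamma=\kappa(p)$.

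Otherwise no $p(a)$ exceeds the sum of the others, so these lengths form a closed polygon. That is, there are angles $\varphi_a\in[0,2\pi)$ with $\sum_ap(a)e^{\mathrm i\varphi_a}=0$. Take

$$c(a)=\Big\lfloor\frac{k\varphi_a}{2\pi}\Big\rfloor,\qquad f(z)=\frac{1+\cos(2\pi z/k)}k.$$

As $k\to\infty$,

$$R\to\frac1{2\pi}\int_0^{2\pi}\Phi(1+\cos\varphi)\,d\varphi=\log\frac e2.$$

Also, uniformly in $z$,

$$k\,\mathbb P(c(X_0)+Z=z)=1+\operatorname{Re}\Big(e^{2\pi\mathrm iz/k}\sum_ap(a)e^{-2\pi\mathrm ic(a)/k}\Big)\to1.$$

Hence $\Gamma=H(c(X_0)+Z)-H(Z)=R-o(1)$. Since $\kappa(p)=1$, (16) follows from (13).

*Corollary 4:* The symmetric bound in (13) is the weaker of the two, so it holds in both regimes. If $T_n/D_n\to\lambda\ge0$, then (7) gives, for every check and every $\rho>0$,

$$\limsup_{n\to\infty}\hat H_n^{\rm w}(T_n)\le H^--\Gamma(1-e^{-\rho/R})+\lambda\rho.\tag{34}$$

For (a), take $\lambda=0$ and $\Gamma=H^-$, and let $\rho\to\infty$. For (b), let $\rho\downarrow0$ and use (12). For (c), the checks above include one with $\Gamma/R>\lambda$, and then the right side of (34) is below $H^-$ for small $\rho$. The final claim follows from (12), part (b), and (7) and (14) with $\rho=1$. ∎

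## VII. EXAMPLES

Table I evaluates Corollaries 1 and 3. The entries are values of the limiting formulas, not simulations. The erasure entropy of the tree source is the value reported in [2, Sec. VII-B]. By Corollary 4, the column $\kappa$ is also the smallest $\lambda$ for which weighting over $\mathcal Q_n^\star$ at temperature $\lambda D_n$ is consistent.

**TABLE I.** Limiting best fit in the long-past regime (bits per symbol)

| Source | $H^-$ | $\kappa$ | $\lim\hat H_n^{\rm fit}(\rho)$ | Range |
|---|---|---|---|---|
| Fair coin | 1 | 1 | $1-\rho$ | $\rho\le1$ |
| Binary tree source of [2] | 0.272 | 0.272 | $0.272\,(1-\rho)$ | $\rho\le1$ |
| Memoryless $(0.8,0.1,0.1)$ | 0.922 | 0.722 | $0.922-0.722\rho$ | $\rho\le1$ |
| Memoryless $(0.4,0.3,0.3)$ | 1.571 | 1 | $1.571-\rho$ | $\rho\le\log(e/2)$ |

The effect is visible at the data lengths used in [2]. For a text of $3\times10^6$ bytes, store the sum modulo 256 of each block of 500 bytes. This costs $0.016$ bit per letter and specifies a position-dependent predictor with lookahead 499 and zero loss. Its two-part description length is far below the estimate of $0.22$ bit per letter obtained in [2] for English, although it uses no property of the language.

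## REFERENCES

[1] S. Verdú and T. Weissman, "The information lost in erasures," *IEEE Trans. Inf. Theory*, vol. 54, no. 11, pp. 5030–5058, 2008.

[2] J. Yu and S. Verdú, "Universal estimation of erasure entropy," *IEEE Trans. Inf. Theory*, vol. 55, no. 1, pp. 350–357, 2009.

[3] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inf. Theory*, vol. 41, no. 3, pp. 653–664, 1995.

[4] J. Besag, "Spatial interaction and the statistical analysis of lattice systems," *J. Roy. Statist. Soc. B*, vol. 36, no. 2, 1974.

[5] M. G. Reyes and D. L. Neuhoff, "Minimum conditional description length estimation for Markov random fields," arXiv:1602.03061, 2016.

[6] J. Salazar, D. Liang, T. Q. Nguyen, and K. Kirchhoff, "Masked language model scoring," in *Proc. 58th Annu. Meeting Assoc. Comput. Linguistics*, 2020.

[7] A. R. Barron, "Logically smooth density estimation," Ph.D. dissertation, Stanford Univ., 1985.

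[8] D. S. Ornstein and B. Weiss, "Every transformation is bilaterally deterministic," *Israel J. Math.*, vol. 21, pp. 154–158, 1975.

[9] P. Gopalan, C. Huang, H. Simitci, and S. Yekhanin, "On the locality of codeword symbols," *IEEE Trans. Inf. Theory*, vol. 58, no. 11, pp. 6925–6934, 2012.

[10] O. Elishco and A. Barg, "Recoverable systems," arXiv:2010.00589, 2020.

[11] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, no. 6, pp. 769–772, 1973.

[12] I. Csiszár and Z. Talata, "Consistent estimation of the basic neighborhood of Markov random fields," *Ann. Statist.*, vol. 34, no. 1, pp. 123–145, 2006.

[13] H. Zhang, Y. Li, T. Jiang, and L. Song, "Joint coding from masked predictions," arXiv:2612.43266.

[14] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, no. 4, pp. 1034–1054, 1991.

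[15] B. Chazelle, J. Kilian, R. Rubinfeld, and A. Tal, "The Bloomier filter: An efficient data structure for static support lookup tables," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2004.

[16] U. Manber, "Finding similar files in a large file system," in *Proc. USENIX Winter Tech. Conf.*, 1994.

[17] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. New York: Springer, 2011.

[18] D. S. Ornstein and B. Weiss, "Entropy and data compression schemes," *IEEE Trans. Inf. Theory*, vol. 39, no. 1, pp. 78–83, 1993.

[19] P. C. Shields, *The Ergodic Theory of Discrete Sample Paths*. Providence, RI: Amer. Math. Soc., 1996.
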